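# Phase Transitions for the Emergence of a Giant Micro-Colony in a Bacterial Network Formation Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canzian, Zhao, Wong and van der Schaar modeled the formation of bacterial micro-colonies as a dynamic game, and asked whether every bacterium eventually joins one. We determine how a large population is divided among the micro-colonies. We treat the complete information game in which only low type bacteria can found a micro-colony, as their number $K(L)$ and the population size $K$ tend to infinity. Let $r$ be the smallest size at which a micro-colony can attract a high type bacterium, and let $\Lambda=K(L)^r/K^{r-1}$. If the signaling mechanism $h$ is affine or sublinear and the spread factor is large enough, one micro-colony absorbs almost everyone when $\Lambda\to0$, and none holds a positive fraction when $\Lambda\to\infty$. We also identify the limit in between. If $h$ is superlinear and satisfies a regular variation assumption, the outcome is decided by $\alpha=\lim K h(\log(2+\Lambda))/h(K)$. There is a single giant for $\alpha=0$, a Poisson–Dirichlet partition for $0<\alpha<1$, and no giant for $\alpha\ge1$. In particular, $\sum_k1/h(k)<\infty$ does not guarantee a giant.

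## I. Introduction

Bacteria that settle on a surface gather into micro-colonies, which are the seeds of biofilms. Experiments on *Pseudomonas aeruginosa* point to a rich-get-richer mechanism: cells follow the polysaccharide left by other cells, so frequently visited sites attract further visits [2]. Canzian, Zhao, Wong and van der Schaar [1] turned this observation into a network formation game. *Low type* bacteria link at no cost, and *high type* bacteria link only if the benefit covers a cost. A *signaling mechanism* $h$ biases the meetings toward well-connected bacteria.

The convergence theorems of [1] decide whether every bacterium ends up in some micro-colony. They do not distinguish a population split into pairs from one that forms a single community. Yet the benefit of a micro-colony grows as members join, and the experiment that motivates [1] contrasts small micro-colonies with large ones. How the largest micro-colony depends on $h$ and on the mixture of types is examined there by simulations with 100 bacteria.

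In this work we answer this question for large populations, under complete information, when high type bacteria cannot found a micro-colony. Let $K$ be the population size and $K(L)\to\infty$ the number of low type bacteria. Let $r$ be the smallest size at which a micro-colony can attract a high type bacterium. Two quantities govern the outcome:
$$\Lambda=\frac{K(L)^r}{K^{r-1}},\qquad \alpha=\lim_{K\to\infty}\frac{K\,h(\log(2+\Lambda))}{h(K)}. \tag{1}$$

We study two classes of mechanisms, defined precisely in Section III. *Weak signaling* means that $h$ is affine or sublinear and the spread factor is large enough. It includes the basic simulation parameters of [1]. *Strong signaling* is a class of regularly varying superlinear mechanisms. It includes $h(k)\sim k^p$ for $p>1$ and $h(k)\sim k(\log k)^a$ for $a>0$. Theorems 1 and 2 give the following picture.

| Signaling | Regime | Limiting division of the population |
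|---|---|---|
| weak | $\Lambda\to0$ | one micro-colony holds almost everyone |
| weak | $\Lambda\to\Lambda_0\in(0,\infty)$ | infinitely many random positive fractions |
| weak | $\Lambda\to\infty$ | no micro-colony holds a positive fraction |
| strong | $\alpha=0$ | one micro-colony holds almost everyone |
| strong | $0<\alpha<1$ | Poisson–Dirichlet law $\mathrm{PD}(\alpha)$ |
| strong | $1\le\alpha\le\infty$ | no micro-colony holds a positive fraction |

Under weak signaling, a giant therefore requires the unconditional cooperators to be rare. They must not be too rare if it is to form quickly, and we determine the exact range (Corollary 1). Under strong signaling, a population of low types alone builds a giant exactly when $\lim xh(\log x)/h(x)<1$. This is Ermakoff's classical sufficient condition for $\sum1/h(k)<\infty$. Convergence of the series, which is the criterion for monopoly in urn models, is not enough.

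Section II discusses earlier work, and Section III states the model and the assumptions. Section IV embeds the game in continuous time and studies the first micro-colonies. Section V proves the two theorems, Section VI gives examples, and Section VII concludes.

## II. Related Works

### A. Network formation and aggregation

The game of [1] combines distance-discounted utilities [3] with myopic random meetings [4]. Only singletons move, so it resembles the addition model of Brilliantov and Krapivsky [5], whose rate equations are singular for superlinear attachment [5], [6]. Rate equations do not say how the mass that escapes to infinity is divided among clusters. Stochastic nucleation times have been analyzed in [7], [8], and it is a familiar principle that slow nucleation yields few large aggregates. We know of no earlier limit theorem for the sizes of the micro-colonies in the game of [1].

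### B. Reinforced growth

Continuous-time embeddings of urns go back to Athreya and Karlin [9] and to Rubin (see [10]). With finitely many bins, one bin receives all but finitely many balls exactly when $\sum1/h(k)<\infty$. Gottfried and Grosskinsky treat almost linear feedback [11] and discuss urns with many bins [12]. Preferential attachment trees were analyzed through Nerman's branching theory [13] in [14], and Section V-A follows this approach. For single superlinear trees see [15]–[17]. A comparison between the degrees $\log n$ and $n$ also occurs in the non-explosion criterion of [18].

The closest results are those on competing growth processes [19], [20], where the largest families are located by a Poisson limit. We borrow that strategy. There each family grows exponentially, at a bounded rate given by its own random fitness. Under strong signaling our rates are unbounded, growth may be explosive, and the winners are selected by early luck alone. The passage from extreme values to a transition at $\alpha=1$ is that of Derrida's random energy model [21], [22]. Our task is to derive such a description from the game and to identify $\alpha$.

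## III. System Model

We recall the complete information game of [1]. There are $K$ bacteria with types $t_i\in\{L,H\}$, and initially no links. A singleton has utility $0$. A linked bacterium $i$ has utility $\sum_j\delta^{d_{ij}-1}f(t_j)-c(t_i)$. Here $j$ ranges over the other members of its component, $d_{ij}$ is the graph distance, $\delta\in(0,1)$ is the spread factor, and $c(L)=0$.

At each meeting a uniformly chosen singleton approaches another bacterium $j$, chosen with probability proportional to $h(\deg j)$. The function $h$ is positive and non-decreasing. A link forms if neither party loses utility. We ignore time slots without a meeting. Utilities never decrease, so links are never broken [1, Lemma 1]. The components with at least two members are trees, which we call *colonies* for short.

Throughout we assume
$$0<f(L)<f(H)<c(H).$$
Call a member $v$ of a colony $\mathcal M$ *attractive* if $\sum_{j\in\mathcal M}\delta^{d_{vj}}f(t_j)\ge c(H)$. An attractive vertex remains so. The game reduces to three rules:

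- Two singletons link if and only if both have low type.
- A low type singleton links to any colony member that it meets.
- A high type singleton links to a colony member if and only if that member is attractive.

Define
$$r=\min\{n: f(L)(1+(n-1)\delta)\ge c(H)\}\ge2,\qquad \rho=K(L)/K,$$
so that $\Lambda=K\rho^r$. A colony with fewer than $r$ members has no attractive vertex. Hence colonies with at most $r$ members consist of low types. Every vertex of degree at least $r-1$ is attractive. A *nucleus* is a colony with exactly $r$ members that has an attractive vertex. The star is an example.

We keep $f,c,\delta,h$ fixed and let $K\ge K(L)\to\infty$. Let $\mathbf P_K$ be the sequence of final colony sizes divided by $K$, in decreasing order and padded with zeros. Convergence of $\mathbf P_K$ means convergence in law in the product topology. For $0<\alpha<1$, $\mathrm{PD}(\alpha)$ is the law of $(\Gamma_i^{-1/\alpha}/\sum_j\Gamma_j^{-1/\alpha})_{i\ge1}$, where $\Gamma_1<\Gamma_2<\cdots$ is a unit rate Poisson process [23].

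Write $h(x)=h(\lfloor x\rfloor)$. Our two classes are the following.

**(W) Weak signaling.** Either $h$ is affine or $h(k)=o(k)$. In both cases $f(H)\ge(1-\delta)c(H)$.

**(S) Strong signaling.** One of the following holds.

- $h$ is regularly varying with index $p>1$.
- $h(x)=x\,\ell(\log x)$, where $\ell$ is regularly varying with index $a>0$, and $\chi=\lim_{x\to\infty}xh(\log x)/h(x)$ exists in $[0,\infty]$.

In the first case of (S) we have $\chi=0$ and set $a=\infty$. In the second we set $p=1$. The inequality in (W) is weaker than the condition $f(L)>(1-\delta)c(H)$ used in Propositions 4 and 6 of [1].

*Conventions.* "Whp" means with probability tending to one, and $O_P,o_P$ denote orders in probability. A bound with a factor $K^{o(1)}$ holds whp with the factor $K^\eta$, for every fixed $\eta>0$. The constants $C,c>0$ may change from line to line, and we omit rounding. By passing to subsequences, we may assume in the proofs that $\rho$, $\Lambda$ and $\log(2+\Lambda)/\log K$ have limits, possibly infinite. We use standard facts on regular variation [24] and on compensators of counting processes, such as Lenglart's inequality.

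## IV. The Game in Continuous Time

### A. Rates

Let $S$ be the number of singletons, $S_L$ the number of low type singletons, and $\pi(t)=S_L/S$. Let each singleton approach each other bacterium $j$ at rate $h(\deg j)/S$. The sequence of meetings then has the law described above. Moreover:

- An attractive vertex $v$ gains a neighbor at rate exactly $h(\deg v)$. The newcomer has low type with probability $\pi(t)$.
- Any other linked vertex $v$ gains a low type neighbor at rate $\pi(t)h(\deg v)$.
- New pairs appear at rate $h(0)S_L(S_L-1)/S$.

Fix $\varepsilon_0\in(0,1/2]$, and stop the process at the first time $\zeta$ at which $S\le\varepsilon_0K$. At most $\varepsilon_0K$ bacteria join colonies afterwards. It therefore suffices to show, for every $\varepsilon_0$, that $\zeta<\infty$ whp and that the colonies' shares of the linked bacteria at time $\zeta$ have the asserted limit. Constants may depend on $\varepsilon_0$.

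### B. Nucleation

Before $\zeta$ we have $\pi(t)\le\rho/\varepsilon_0$. Let $N_k(t)$ count the colonies that have reached size $k$ by time $t$, with $N_1=K(L)$. Let $N'(t)$ count those that have received an $(r+1)$-th member of low type. For $2\le k\le r$ the intensity of $N_k$ is at most $C\rho N_{k-1}$, and that of $N'$ is at most $C\rho N_r$. Hence
$$\frac{d}{dt}\mathbb EN_k(t)\le CK\rho^kt^{k-2}\quad(2\le k\le r),\qquad \mathbb EN'(t)\le C\Lambda\rho\,t^r. \tag{2}$$
The first bound has the right order as long as few bacteria are linked.

**Lemma 1.** *Let $u=u_K$ satisfy $\rho u\to0$ and $\liminf\Lambda u^{r-1}>0$. Let $A$ be fixed, and let $\tau\le Au$ be a stopping time at which $o_P(K(L))$ bacteria are linked. For each tree $T$ with $r$ vertices there is $b_T>0$, depending only on $T$ and $h$, such that colonies of shape $T$ are created at rate*
$$\Lambda u^{r-2}\big(b_Tx^{r-2}+o_P(1)\big),$$
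*uniformly over times $xu\le\tau$.*

*Proof.* Up to $\tau$ we have $\pi(t)=(1+o_P(1))\rho$. We show by induction on $k\le r$ that a shape $T$ with $k$ vertices is created at rate $K\rho^ku^{k-2}(b_Tx^{k-2}+o_P(1))$. For $k=2$ this holds with $b_T=h(0)$.

If $k<r$, then $K\rho^ku^{k-1}=\Lambda u^{r-1}(\rho u)^{k-r}\to\infty$. So the number of colonies of shape $T$ created by time $xu$ is
$$K\rho^ku^{k-1}\big(b_Tx^{k-1}/(k-1)+o_P(1)\big).$$
At most $N_{k+1}(Au)=o_P(K\rho^ku^{k-1})$ of them have grown further. Each of the others gains a leaf at its vertex $v$ at rate $\pi(t)h(\deg v)$. Every tree with $k+1$ vertices arises in this way, which completes the induction. ∎

Let $\tau_1<\tau_2<\cdots$ be the times at which nuclei appear, and let $b$ be the sum of $b_T$ over the shapes of nuclei.

**Lemma 2.** *Let $u=\Lambda^{-1/(r-1)}$.*

1. *$\tau_1/u$ is tight in $(0,\infty)$.*
2. *If $\Lambda$ is bounded, then $N'(\tau_1+\log^2K)=0$ whp.*
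3. *If $\Lambda$ is bounded and $\beta>0$ is fixed, then $\int_{(\tau_1,\infty)}e^{-\beta(t-\tau_1)}dN_r(t)=O_P(1/u)$.*

*Proof.* We have $\rho u=K(L)^{-1/(r-1)}\to0$, so $N'(Au)=0$ whp by (2). On this event at most $rN_2(Au)=o_P(K(L))$ bacteria are linked at time $\tau_1\wedge Au$. Lemma 1 gives $\mathbb P(\tau_1>xu)\to\exp(-bx^{r-1}/(r-1))$, which proves part 1.

If $\Lambda$ is bounded, then $\rho=O(K^{-1/r})$, and (2) gives $\mathbb EN'(Au+\log^2K)\to0$. This proves part 2.

For part 3, suppose $\tau_1\le Au$. Up to time $2Au$ the intensity of $N_r$ is at most $C\rho N_{r-1}(2Au)=O_P(1/u)$. Later times contribute at most $\int e^{-\beta t/2}dN_r(t)$, whose mean is $O(\Lambda)=O(1/u)$. ∎

*Remark 1.* A colony can exceed size $r$ only by being a nucleus first, or by being counted in $N'$. So in part 2 only the nuclei grow beyond size $r$.

## V. Evolution to a Giant Micro-Colony

### A. Weak signaling

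In this subsection we assume (W). In the *free process*, every vertex $v$ gains children at rate $h(\deg v)$, with no constraint. Let $Z_k(t)$ count a vertex of initial degree $k$ together with its descendants born by time $t$.

We use Nerman's theorem [13] in the following form. Consider a general branching process with non-lattice reproduction ages $T_1<T_2<\cdots$, and put $Y=\sum_ie^{-\lambda T_i}$. Suppose that $\lambda>0$, $\mathbb EY=1$, $\mathbb E\sum_iT_ie^{-\lambda T_i}<\infty$ and $\mathbb EY\log^+Y<\infty$. Then $e^{-\lambda t}$ times the number of births by time $t$ converges in $L^1$, and the limit is almost surely positive on survival.

**Lemma 3.** *There is a unique $\lambda>0$ with $\sum_{n\ge1}\prod_{j=1}^n\frac{h(j)}{h(j)+\lambda}=1$. For each $k$, $e^{-\lambda t}Z_k(t)$ converges in $L^1$ to a positive limit, and $\mathbb EZ_k(t)^2\le Ce^{2\lambda t}$. If newborns are marked independently with probability $q$, the mean number of these vertices that are marked or have a marked ancestor is at most $Cq(1+t)e^{\lambda t}$.*

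*Proof.* If $h(k)=h(0)+\mu k$, the series equals $h(1)/(\lambda-\mu)$ for $\lambda>\mu$, so $\lambda=h(1)+\mu$. If $h(k)=o(k)$, the series is finite for all $\lambda>0$ and decreases continuously from $\infty$ to $0$.

In both cases $h(k)\le\mu'k+C$ for some $0<\mu'<\lambda$. By comparison with a linear birth process, the number $\xi(t)$ of children of a given vertex satisfies $\|\xi(t)\|_2\le Ce^{\mu't}$. Hence $Y=\lambda\int e^{-\lambda t}\xi(t)\,dt$ is in $L^2$, and Nerman's theorem applies to $Z_1$.

Write $Z_k(t)=1+\sum_iZ_1^{(i)}(t-T_i)$ with independent copies of $Z_1$. This gives the convergence for every $k$. Conditioning on the $T_i$ gives
$$\mathbb EZ_k(t)^2\le Ce^{2\lambda t}+\int_0^t\mathbb EZ_1(t-s)^2\,d\,\mathbb E\xi(s).$$
For $k=1$ we have $\int e^{-2\lambda s}d\,\mathbb E\xi(s)<1$. The second moment bound follows for $k=1$, and then for all $k$. The last mean in the statement is at most $Cq\int_0^te^{\lambda(t-s)}d\,\mathbb EZ_k(s)\le Cq(1+t)e^{\lambda t}$. ∎

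We now compare colonies with free processes. When a colony reaches size $r$, or at any later stopping time, start an independent free process from its tree. Give the newborns independent uniform labels in $[0,1]$. Each real vertex runs through its free birth times at speed $1$ while it is attractive, and at speed $\pi(t)$ otherwise. A child of an attractive vertex has low type when its label is at most $\pi(t)$. Mark the labels below $\rho/\varepsilon_0$.

An unmarked child of an attractive vertex has high type. It is attractive at once, because $f(H)+\delta c(H)\ge c(H)$. So the colony is always contained in the free process. Until $\zeta$, it also contains every unmarked line of descent from an initially attractive vertex.

Define the *ideal colony* grown from a nucleus by setting $\pi\equiv0$. Its newcomers are all attractive, and its $r$ founders become attractive in finite time. From then on it is a free process, so $e^{-\lambda t}$ times its size converges in probability. Let $W$ be this limit when the nucleus has shape $T$ with probability $b_T/b$. Then $W>0$ and $\mathbb EW<\infty$.

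**Theorem 1.** *Assume $f(H)<c(H)$, $K(L)\to\infty$ and (W).*

1. *If $\Lambda\to0$, then $\mathbf P_K\to(1,0,0,\dots)$.*
2. *If $\Lambda\to\Lambda_0\in(0,\infty)$, then $\mathbf P_K$ converges to the decreasing rearrangement of*
$$\Big(W_ie^{-\lambda\vartheta_i}\Big/\sum_jW_je^{-\lambda\vartheta_j}\Big)_{i\ge1}.$$
*Here $(\vartheta_i)$ is a Poisson process on $(0,\infty)$ with intensity $b\Lambda_0t^{r-2}dt$, marked with independent copies $W_i$ of $W$.*
3. *If $\Lambda\to\infty$, then $\mathbf P_K\to(0,0,\dots)$. Moreover, the final component of a uniformly chosen bacterium has size $O_P(\rho^{-r})$.*

*Proof.* **Parts 1 and 2.** Put $t_x=\tau_1+\lambda^{-1}\log K+x$. By Remark 1, whp the colonies that were never nuclei hold at most $K(L)=o(K)$ bacteria at time $t_x$. The colony $\mathcal M_i$ grown from the $i$-th nucleus is dominated by a free process. Given the past at $\tau_i$, the mean size of that process at time $t_x$ is at most
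$$CKe^{\lambda x}e^{-\lambda(\tau_i-\tau_1)}.$$

In part 1, Lemma 2 shows that the colonies with $i\ge2$ hold $o_P(K)$ bacteria. In part 2, (2) shows that those with $i>J$ hold at most $\eta K$ bacteria with probability at least $1-\eta$, if $J=J(x,\eta)$ is large. In both parts $\zeta\ge t_0-O_P(1)$.

In part 2, only $O_P(1)$ bacteria belong to colonies of size at least $r$ at any fixed time. Lemma 1 therefore applies with $u=1$. The nuclei, marked with the limits $W_i$ of their ideal colonies, converge to the stated Poisson process.

Fix $i$, with $i=1$ in part 1. Since $\rho\to0$, $\mathcal M_i$ can be coupled to agree whp with its ideal colony up to any fixed age $A$. If $A$ is large, all its members are then attractive with probability close to one. Restart the comparison with the free process at that age. Since $\rho\log K\to0$, the marked lines are negligible by Lemma 3. Thus
$$|\mathcal M_i(t_x)|/K\le W_ie^{\lambda x}e^{-\lambda(\tau_i-\tau_1)}+o_P(1),$$
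with equality on $\{t_x\le\zeta\}$. It follows that
$$\zeta=\tau_1+\lambda^{-1}\log K+O_P(1). \tag{3}$$
Sizes are monotone in time, so a fine finite grid of values of $x$ transfers these estimates to time $\zeta$. Normalizing proves both parts.

**Part 3.** By (2) and Lemma 3,
$$\mathbb E\sum_{\mathcal M}|\mathcal M(t)|^2\le rK+C\Lambda\int_0^ts^{r-2}e^{2\lambda(t-s)}ds\le rK+C\Lambda e^{2\lambda t}. \tag{4}$$
We claim that $\zeta\le\lambda^{-1}\log(K/\Lambda)+O_P(1)$.

Suppose first that $\rho\to0$. Then $O_P(K\rho^2)$ bacteria are linked at time $1$, and Lemma 1 yields $c\Lambda$ nuclei by that time whp. Put $t=\lambda^{-1}(\log(K/\Lambda)+A)$. Since $K/\Lambda=\rho^{-r}$, we have $\rho t\to0$. By Lemma 3, each nucleus has conditional probability at least $1/2$ that an attractive member has $ce^{\lambda t}$ descendants along unmarked lines by time $t$. Here $c$ does not depend on $A$. So whp $\zeta>t$ would force $c'e^AK$ linked bacteria, which is impossible for large $A$.

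Suppose next that $\rho$ is bounded away from zero. Take any $u\to0$ with $Ku^{r-1}\to\infty$. Then $O_P(Ku)$ bacteria are linked at time $u$, and Lemma 1 gives $cKu^{r-1}$ attractive vertices. Each recruits at rate at least $h(1)$, so $\zeta=O_P(u^{1-r})$. As $u$ may tend to zero arbitrarily slowly, $\zeta=O_P(1)$.

The claim and (4) give $\sum|\mathcal M(\zeta)|^2=O_P(K^2/\Lambda)$. So at time $\zeta$ all colonies have size $o_P(K)$, and the component of a uniformly chosen bacterium has size $O_P(\rho^{-r})$. The colonies that double after $\zeta$ hold at most $\varepsilon_0K$ bacteria at time $\zeta$, and at most $\varepsilon_0K$ bacteria are then singletons. Since $\varepsilon_0$ is arbitrary, the last assertion follows. ∎

A giant thus needs few founders, but few founders make nucleation slow. The next result gives the range in which both demands are met.

**Corollary 1.** *Under the assumptions of Theorem 1, the following are equivalent.*

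1. *The largest final colony has size of order $K$ in probability, and half of the bacteria are linked within $O_P(K\log K)$ meetings.*
2. *There are $c,C>0$ such that $c(K/\log K)^{1-1/r}\le K(L)\le CK^{1-1/r}$.*

*Proof.* By Theorem 1, the size condition holds exactly when $\Lambda$ is bounded. Meetings occur at total rate $\sum_jh(\deg j)-h(0)$, which lies between $cK$ and $CK$. By Lemma 2 and (3) with $\varepsilon_0=1/2$, the number of meetings required has order $K(\Lambda^{-1/(r-1)}+\log K)$ in probability. ∎

### B. Strong signaling

In this subsection we assume (S). We give each vertex a score that determines its later degree. We then show that large colonies consist essentially of stars, and we find the largest scores.

Put
$$g(x)=\frac{h(x)}x,\qquad G(x)=h(1)+\max_{2\le k\le x}\frac{h(k)}{k-1},\qquad m(x)=\int_{r-1}^x\frac{dy}{h(y)},$$
where an empty maximum is $0$. Then $g\le G$ on $[2,\infty)$ and $m(x)=o(\log x)$. By regular variation,
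$$G(x)\sim g(x)\sim\inf_{y\ge x}g(y)\to\infty,\qquad \frac{g(K^y)}{g(K^z)}\to\Big(\frac yz\Big)^a\quad(0<y<z). \tag{5}$$

Let $D_{\mathcal M}$ be the largest degree in a colony $\mathcal M$, and let $D(t)$ be the largest degree overall. We have
$$|\mathcal M|=2+\sum_{v\in\mathcal M}(\deg v-1),\qquad h(k)\le h(1)+(G(x)-h(1))(k-1)\quad(1\le k\le x). \tag{6}$$
Hence $\mathcal M$ grows at rate at most $G(D_{\mathcal M})|\mathcal M|$.

A vertex $v$ *ripens* at the time $\sigma_v$ at which its degree reaches $r-1$. From then on it is attractive, and it spends time $E_{v,j}/h(j)$ at degree $j$. The $E_{v,j}$ are independent standard exponentials, also independent of the past at $\sigma_v$. Put
$$X_v(k)=\sum_{j\ge k}\frac{1-E_{v,j}}{h(j)},\qquad X_v=X_v(r-1),\qquad s_v=X_v-\sigma_v.$$
We call $X_v$ the *lead* and $s_v$ the *score* of $v$. Unless $\zeta$ comes first, $v$ reaches degree $k$ at time
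$$T_v(k)=m(k)-s_v+X_v(k).$$
Let $X(k)$ and $X$ be generic copies. For $x<m(\infty)$ put $\Psi(x)=-\log\mathbb P(X>x)$.

**Lemma 4.**

1. *For $0<\eta\le1$, $\ \mathbb P(|X(k)|\ge\eta/g(k))\le2e^{-c\eta^2k}$.*
2. *$X$ has a bounded density, and $\Psi$ is convex and continuously differentiable. As $x\uparrow m(\infty)$, we have $\Psi'(x)\sim c_p\,h(\Psi(x))$, where $c_p>0$ and $c_1=1$.*
3. *$\mathbb P(X>m(Cn))\le e^{-n}$ for all large $n$.*

*Proof.* For $|\beta|\le h(k)/2$,
$$\log\mathbb Ee^{\beta X(k)}\le\beta^2\sum_{j\ge k}h(j)^{-2}\le C\beta^2k/h(k)^2.$$
Chernoff's bound with $\beta=\pm c\eta h(k)$ proves part 1.

The variable $X$ is a convergent sum of independent log-concave variables, so it is log-concave. Splitting off the first exponential shows that its density is bounded and continuous. This gives the first sentence of part 2.

Let $F(\beta)=\log\mathbb Ee^{\beta X}$, let $I$ be its Legendre transform, and put
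$$x_\beta=F'(\beta)=\sum_{j\ge r-1}\Big(\frac1{h(j)}-\frac1{h(j)+\beta}\Big).$$
Then $x_\beta\uparrow m(\infty)$ as $\beta\to\infty$, and $I'(x_\beta)=\beta$. Choose $k$ with $h(k)\sim\beta$, and write $\iota(z)=\log(1+z)-z/(1+z)$. Potter's bounds and dominated convergence give
$$I(x_\beta)=\sum_j\iota\big(\beta/h(j)\big)\sim k\int_0^\infty\iota(y^{-p})\,dy,\qquad \beta^2F''(\beta)=O(k).$$
For $p=1$ the integral equals $[y\log(1+1/y)]_0^\infty=1$. Hence $I'\sim c_ph(I)$, with $c_1=1$.

Chernoff's bound gives $\Psi\ge I$ on $[0,m(\infty))$. Put $n=I(x_\beta)$ and $w=n^{2/3}/\beta$. Under the law tilted by $e^{\beta X}$, Chebyshev's inequality gives $|X-x_\beta|<w$ with probability at least $1/2$. Therefore
$$n-n^{2/3}\le I(x_\beta-w)\le\Psi(x_\beta-w)\le n+n^{2/3}+\log2.$$
The points $x_\beta-w$ cover all $x$ close to $m(\infty)$, so $\Psi\sim I$.

To pass to derivatives, choose $x_+$ with $I(x_+)=(1+\eta)I(x)$. By convexity,
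$$\Psi'(x)\le\frac{\Psi(x_+)-\Psi(x)}{x_+-x}\le(1+o(1))I'(x_+)\sim(1+\eta)^pI'(x).$$
The lower bound is symmetric, and part 2 follows.

Finally, for a large fixed $A$,
$$x_\beta\le m(Ak)-\sum_{r-1\le j<k}\frac1{h(j)+\beta}+\beta\sum_{j\ge Ak}h(j)^{-2}\le m(Ak).$$
Indeed, the first sum is at least $ck/\beta$, and the last term is $O(A^{1-2p}k/\beta)$. Since $\Psi(x_\beta)\ge ck$, part 3 follows. ∎

Take $\eta=(\log K)^{-1/3}$ in part 1. A union bound shows that whp
$$T_v(k)=m(k)-s_v+\frac{o(1)}{g(k)}\quad\text{uniformly over ripe }v\text{ and }k\ge\log^2K. \tag{7}$$

We next show that a colony cannot be much larger than its largest degree.

**Lemma 5.** *Whp $\zeta<\infty$, and the following hold uniformly in $t\le\zeta$.*

1. *At most $(1+\Lambda)K^{o(1)}$ colonies have more than $r$ members or a ripe member.*
2. *The number of ripe vertices is at most $O_P(1+\Lambda)\,D(t)^3$.*
3. *Every colony satisfies $|\mathcal M|\le K^{o(1)}D_{\mathcal M}$.*

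*Proof.* Put $t_0=0$ if $\Lambda\to\infty$, and $t_0=\tau_1$ if $\Lambda$ is bounded. By Lemma 2, some vertex $v$ ripens by time $t_0+O_P(1)$. For the first such vertex, $\sup_k|X_v(k)|$ is tight. Hence
$$t-t_0\le m(D(t)+r)+O_P(1)\qquad(t\le\zeta). \tag{8}$$
In particular $\zeta-t_0=o_P(\log K)$.

By Remark 1 we need only consider the colonies that reach size $r$ at a time $t_{\mathcal M}\ge t_0$. By (2) and Lemma 2,
$$\sum_{\mathcal M}e^{-(t_{\mathcal M}-t_0)}=O_P(1+\Lambda).$$
This proves part 1.

Fix an integer $n\ge1$, and put
$$V_{\mathcal M}=|\mathcal M|(|\mathcal M|+1)\cdots(|\mathcal M|+n-1)\big/D_{\mathcal M}^{\,n+1}.$$
When $D_{\mathcal M}=k\ge r-1$, it increases at rate at least $h(k)$. So the drift of $V_{\mathcal M}$ is at most $\big(nG(k)-(n+1-o(1))g(k)\big)V_{\mathcal M}$, where $o(1)$ refers to $k\to\infty$. This is negative for large $k$. Hence $e^{-C_nt}V_{\mathcal M}$ is a supermartingale after $t_{\mathcal M}$, for some $C_n\ge1$. Lenglart's inequality gives
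$$\sup_{t\ge t_0}\ e^{-C_n(t-t_0)}\sum_{\mathcal M:\,t_{\mathcal M}\le t}V_{\mathcal M}(t)=O_P(1+\Lambda).$$
By (8), $e^{C_n(t-t_0)}\le O_P(1)D(t)$ whenever $D(t)\ge1$. Taking $n=1$ proves part 2. For general $n$ we obtain $|\mathcal M|^n\le K^4D_{\mathcal M}^{\,n}$ whp, which proves part 3. ∎

Fix $\varepsilon\in(0,1/4)$. A *hub* is a vertex whose degree at time $\zeta$ is at least $K^{1-\varepsilon}$. The *rank* $\operatorname{rk}(v)$ is the position of $v$ in the order of arrival in its colony.

**Proposition 1.** *There is $\kappa>0$ such that the following holds whp. Every hub has rank at most $K^\varepsilon$. Uniformly over the colonies with $D_{\mathcal M}\ge K^{1-\kappa}$ at time $\zeta$,*
$$|\mathcal M|=(1+o(1))\sum_{\text{hubs }v\in\mathcal M}\deg v.$$

*Proof.* **Step 1: vertices of high degree arrive early.** We claim that there is $\nu\in(0,\varepsilon/4)$ such that whp, for all $y\in[1/4,1-\varepsilon]$, every vertex of degree at least $K^y$ at time $\zeta$ has rank at most $K^{1-y-\nu}$.

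Suppose that $v$ violates this. By Lemma 5, when $v$ arrived its colony had a vertex of degree at least $K^{1-y-2\nu}$. That vertex has not reached degree $K$ by time $\zeta$, whereas $v$ has passed from degree $K^\nu$ to $K^y$. So (7) gives
$$\int_\nu^y\frac{dx}{g(K^x)}\le(1+o(1))\int_{1-y-2\nu}^1\frac{dx}{g(K^x)}.$$
If $p>1$, this is false because $\nu<\varepsilon/2\le1-y-2\nu$. If $p=1$, note that $\int_0^yx^{-a}dx>\int_{1-y}^1x^{-a}dx$. By (5) and compactness, the displayed inequality then fails for all $y$ in our range if $\nu$ is small. This proves the claim, and with it the first assertion.

Summing over dyadic ranges of degrees gives one more consequence. In any colony and at any time up to $\zeta$, the vertices with degree in $[K^{1/4},K^{1-\varepsilon})$ have total degree at most $K^{1-\nu/2}$.

**Step 2: vertices of low degree recruit little.** Put $\kappa=\nu/6$. Consider a colony as in the statement, and let $t_1$ be the time at which its largest degree reaches $K^{1-2\kappa}$. Let $B(t)$ be the total degree of its vertices of degree at least $K^{1-\varepsilon}$ at time $t$, and let
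$$R(t)=\sum_{v\in\mathcal M}\big(\min(\deg v,K^{1/4})-1\big).$$
On $[t_1,\zeta]$, Step 1 and (6) give $(1-o(1))B\le|\mathcal M|\le R+(1+o(1))B$. It remains to show that $R(\zeta)=o(B(\zeta))$.

By (6), the intensity of $R$ on this interval is at most $G(K^{1/4})R+2h(1)B$. Put $g_0=g(K^{1/2})$. By (5) we can fix $\eta>0$ with $(1+\eta)G(K^{1/4})\le(1-\eta)g_0$ for large $K$. By the exponential martingale inequality, the increase of $R$ after $t_1$ never exceeds $1+\eta$ times that of its compensator plus $\log^2K$, except with probability $e^{-c\log^2K}$. So whp, for all colonies at once, Gronwall's lemma gives
$$R(\zeta)\le\big(R(t_1)+\log^2K\big)e^{(1-\eta)g_0(\zeta-t_1)}+C\int_{t_1}^\zeta B(s)e^{(1-\eta)g_0(\zeta-s)}ds.$$

By (7), a degree that is at least $K^{1-\varepsilon}$ at time $s$ is multiplied by at least $\frac12e^{g_0(\zeta-s)}$ by time $\zeta$. So the integral is $O(B(\zeta)/g_0)$. The same observation gives $e^{g_0(\zeta-t_1)}\le2D_{\mathcal M}(\zeta)/K^{1-2\kappa}$. Lemma 5 gives $R(t_1)\le K^{1-2\kappa+o(1)}$. Hence the first term is at most $K^{-\eta\kappa+o(1)}D_{\mathcal M}(\zeta)$. ∎

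Let $\hat s$ be the largest score, let $s^\dagger=m(K)-\zeta$, and let $g_-$ be the infimum of $g$ on $[K^{1-\varepsilon},K]$. No vertex reaches degree $K$, so (7) gives $\hat s\le s^\dagger+o(1)/g(K)$. Applying (7) to a hub $v$, we obtain at time $\zeta$
$$\deg v\le2Ke^{-g_-(s^\dagger-s_v)}\le3Ke^{-g_-(\hat s-s_v)}. \tag{9}$$

We now find the largest scores when $\Lambda\to\infty$. Define $x^*$ and $\theta$ by
$$\theta=\Psi'(x^*),\qquad e^{\Psi(x^*)}=\Lambda\theta^{1-r}.$$
By Lemma 4 a solution exists for large $\Lambda$, and
$$\Psi(x^*)\sim\log\Lambda,\qquad \theta\sim c_ph(\log\Lambda).$$
In particular $\theta/g(K)\to\alpha$ whenever the limit in (1) exists. For $p>1$ this limit is always zero.

Put $k_*=(\log\Lambda)^{1+1/p}$, so that $G(k_*)=o(\theta)$. Let $\tau_*$ be the first time at which $D(t)\ge k_*$. A ripe vertex is *principal* if its colony has exactly $r$ members when it ripens, so that it is the center of a star. A colony has at most one principal vertex if $r\ge3$, and two if $r=2$. A ripe vertex is *early* if it is principal or ripens by time $\tau_*$, and *late* otherwise.

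**Proposition 2.** *Let $\Lambda\to\infty$.*

1. *If $\beta\le\theta$ and $G(k_*)=o(\beta)$, then for fixed $x$ the number of principal vertices ripe by time $x/\beta$ is $\Lambda\beta^{1-r}(b'x^{r-1}+o_P(1))$, where $b'>0$ is a constant.*
2. *The points $z_v=\theta(s_v-x^*)$, with $v$ early, converge on $(-\infty,\infty]$ to a Poisson process with intensity a positive multiple of $e^{-z}dz$. For every real $z$, the mean number of points above $z$ is at most $Ce^{-z}$.*
3. *For fixed $J$, the $J$ highest points belong whp to principal vertices in distinct colonies.*

*Proof.* Let $M(t)$ be the total size, at time $t\wedge\tau_*$, of the colonies with more than $r$ members. Its drift is at most $CN_r+G(k_*)M$. Hence
$$\mathbb EM(t)\le C\Lambda t^re^{G(k_*)t}. \tag{10}$$
At time $(x/\beta)\wedge\tau_*$ there are thus $o_P(K(L))$ linked bacteria and $O_P(\Lambda)$ ripe vertices. By Chernoff's bound with parameter $h(k_*)$, a ripe vertex reaches degree $k_*$ within time $x/\beta$ with probability at most
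$$e^{xh(k_*)/\beta}\,2^{-(k_*-r)}=o(1/\Lambda).$$
So $\tau_*>x/\beta$ whp, and Lemma 1 with $u=1/\beta$ proves part 1.

Write $N=\Lambda\theta^{1-r}$, which tends to infinity. By convexity and Lemma 4, $N\,\mathbb P(X>x^*+z/\theta)$ is at most $e^{-z}$ for all $z$, and tends to $e^{-z}$ for fixed $z$. Given the past at $\sigma_v$, the probability that $z_v>z$ is therefore at most $N^{-1}e^{-z}e^{-\theta\sigma_v}$.

By (10), the sum of $e^{-\theta\sigma_v}$ over early non-principal vertices has mean $O(N/\theta)$. By (2), the sum over principal vertices with $\theta\sigma_v\ge A$ has mean at most $CN\int_A^\infty x^{r-2}e^{-x}dx$. This proves the bound in part 2. It also shows that only principal vertices with bounded $\theta\sigma_v$ affect the limit.

By part 1, the $j$-th principal vertex has $\theta\sigma_v=(j/(b'N))^{1/(r-1)}+o_P(1)$, uniformly in $j\le AN$. The leads of these vertices are independent copies of $X$. The Poisson limit theorem for independent rare events now proves part 2.

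Part 3 is then immediate for $r\ge3$. For $r=2$, the mean number of pairs in which both members have $z_v>z$ is $O(e^{-2z}/N)$, which tends to zero. ∎

For $\alpha<1$, the next two propositions show that finitely many vertices account for almost the whole population.

**Proposition 3.** *Let $\alpha<1$, and let $\varepsilon$ be small enough. If $\alpha=0$, all hubs but one have total degree $o_P(K)$. If $\alpha>0$, then for each $\eta>0$ there is $J$ such that, with probability at least $1-\eta-o(1)$, the hubs other than the $J$ highest-scoring early vertices have total degree at most $\eta K$.*

*Proof.* Put $\tilde\Lambda=\Lambda$ if $\Lambda\to\infty$, and $\tilde\Lambda=\log g(K)$ if $\Lambda$ is bounded. Number the vertices $j=1,2,\dots$ in order of ripening, and put $n_j=\max(j,\tilde\Lambda^4)$. By Lemma 4 and a union bound, whp for all $j$ we have $X_j\le m(C\log n_j)$, and $|X_j(k)|\le m(k)-m(k/2)$ for all $k\ge C\log n_j$.

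If a vertex $i$ has reached degree $k\ge C\log n_j$ by time $\sigma_j$, then $\sigma_j\ge m(k/2)-s_i$. Hence
$$\hat s-s_j\ge m(k/2)-m(C\log n_j)\quad\text{whenever }D(\sigma_j)\ge k\ge C\log n_j. \tag{11}$$

**Vertices with $j\ge\tilde\Lambda^4$.** Lemma 5 gives $D(\sigma_j)\ge j^{1/6}$ for all these vertices whp. Fix $\varepsilon_1>0$ with $112\,G(K^{\varepsilon_1})\le g(K^{1/2})$ for large $K$, and take $\varepsilon<\varepsilon_1$. With $n=\min(j,K^{\varepsilon_1})$, (11) gives
$$\hat s-s_j\ge m(n^{1/7})-m(n^{1/8})\ge\frac{\log n}{56\,G(K^{\varepsilon_1})}\ge\frac{2\log n}{g_-}.$$
By (9), such a vertex can be a hub only if $j\le K^{\varepsilon_1}$, and then its degree is at most $3K/j^2$. These hubs have total degree $o(K)$.

**The other vertices, for bounded $\Lambda$.** Here $\alpha=0$. For $i<j$, the lead $X_j$ is independent of $(\sigma_i,\sigma_j,X_i)$ and has a bounded density. Since $\tilde\Lambda^8g_-^{-1/2}\to0$, whp the first $\tilde\Lambda^4$ scores are separated by at least $g_-^{-1/2}$. By (9), all but one of the hubs among them have total degree $o(K)$.

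**The other vertices, for $\Lambda\to\infty$.** By regular variation, for every fixed $C$,
$$g(\log\Lambda)\big(m(k_*/2)-m(C\log\Lambda)\big)\ \begin{cases}\to\infty,&p=1,\\ \ge c,&p>1.\end{cases} \tag{12}$$
Also $g_-/h(\log\Lambda)$ is bounded away from zero if $p=1$, and tends to infinity if $p>1$. So (11) gives $g_-(\hat s-s_j)/\log\Lambda\to\infty$, uniformly over late vertices with $j<\Lambda^4$. By (9), the hubs among them have total degree $o(K)$.

It remains to treat the early vertices. Since $\alpha<1$, we can choose $\varepsilon$ and $\eta_1>0$ with $g_-\ge(1+\eta_1)\theta$ for large $K$. By Proposition 2, $\theta(\hat s-x^*)\ge-O_P(1)$ and
$$\mathbb E\sum_{v\text{ early}}e^{(1+\eta_1)z_v}\mathbf 1\{z_v\le-A\}\le Ce^{-\eta_1A}.$$
By (9), the hubs with $z_v\le-A$ have total degree at most $\eta K/2$ with probability close to one, if $A$ is large. Only $O_P(1)$ points lie above $-A$, which proves the assertion about $J$. If $\alpha=0$, then $g_-/\theta\to\infty$. The limiting points are distinct, so (9) leaves only the highest one. ∎

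**Proposition 4.** *Let $\alpha<1$ and $\kappa>0$. At time $\zeta$, the colonies with $D_{\mathcal M}<K^{1-\kappa}$ have total size $o_P(K)$.*

*Proof.* Let $\gamma=\lim\log(2+\Lambda)/\log K\in[0,1]$.

**Step 1: small degrees, for $\gamma<1$.** Here $\rho\to0$, so the colonies with at most $r$ members hold $o(K)$ bacteria. By Lemma 5, the other colonies with $D_{\mathcal M}\le K^u$ hold at most $K^{\gamma+u+o(1)}$. This is $o(K)$ for fixed $u<1-\gamma$. In particular, the case $\gamma=0$ is settled.

**Step 2: intermediate degrees, for $\gamma>0$.** Now $\chi<\infty$ and $\alpha=\gamma\chi$. Substituting $y=e^z$ in the definition of $m$ gives
$$m(e^{z_2})-m(e^{z_1})=(\chi+o(1))\big(m(z_2)-m(z_1)\big)\qquad(z_2>z_1\to\infty). \tag{13}$$
Fix $y\in(0,1)$. By (7) and (13), a vertex of degree at least $K^y$ satisfies
$$\hat s-s_v\le(1+o(1))\big(m(K)-m(K^y)\big)=\frac{\chi\log(1/y)+o(1)}{g(\log K)}.$$
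By (11) and (12), whp all such vertices are early. Since $\hat s\ge x^*-O_P(1/\theta)$ and $X_v\ge s_v$, they satisfy
$$X_v\ge x^*-\frac{\chi\log(1/y)+o(1)}{g(\log K)}.$$

Lemma 4 gives $(\log\Psi)'\sim c_pg(\Psi)$, and $c_p\chi=\chi$ in both cases of (S). So the value of $\Psi$ at the right-hand side is at least $(\gamma y^\chi-o(1))\log K$. By Lemma 5 there are at most $K^{\gamma+o(1)}$ early vertices, and their leads are independent copies of $X$. By Markov's inequality, at most $K^{\gamma(1-y^\chi)+o(1)}$ vertices have degree at least $K^y$.

For $0<y<1$ we have
$$y+\gamma(1-y^\chi)<1.$$
If $\chi<1$, this follows from $y^\chi>y$. If $\chi\ge1$, it follows from $\gamma(1-y^\chi)\le\gamma\chi(1-y)$ and $\gamma\chi<1$. Now use part 3 of Lemma 5 and a fine finite grid of values of $y$. For every fixed $u>0$, the colonies with $K^u\le D_{\mathcal M}<K^{1-\kappa}$ hold $o_P(K)$ bacteria.

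**Step 3: small degrees, for $\gamma=1$.** Here $\chi=\alpha<1$, so (13) implies $m(\infty)<\infty$. This is Ermakoff's test [25]. Put $Y=\log K$. Whp $\hat s\ge\Psi^{-1}(Y/2)$, and therefore
$$\zeta\le t_*:=m(2K)-\Psi^{-1}(Y/2)\to0.$$
By (6), the colonies with $D_{\mathcal M}\le K^u$ have total size at most
$$2N_2(\zeta)+\sum_{k=2}^{K^u}\#\{v:\deg v\ge k\}.$$
Since $t_*\to0$, the first term and each fixed summand are $o_P(K)$.

By Lemma 4, a ripe vertex reaches degree $k$ within time $t_*$ with probability at most $\mathbb P(X\ge m(k/2)-t_*)+2e^{-ck}$. It suffices to bound the first probability by $k^{-2}$ for $k_0\le k\le K^u$, with some fixed $k_0$ and $u>0$. Writing $z=\log k$, we need
$$\Psi^{-1}(Y/2)-\Psi^{-1}(2z)\ge m(2K)-m(k/2). \tag{14}$$
By Lemma 4, the left side is $(c_p^{-1}+o(1))(m(Y/2)-m(2z))$. By (13), the right side is at most $(\chi+o(1))(m(2Y)-m(z/2))$. Here $o(1)$ refers to $k_0\to\infty$.

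These two increments of $m$ differ by at most $C/g(z)$. Since $z\le uY$, the first is at least $(1-o(1))g(z)^{-1}\int_2^{1/(2u)}x^{-p}dx$. If $p=1$, their ratio is thus close to $1$ for small $u$, and $\chi<1=c_1$. If $p>1$, their ratio is bounded and $\chi=0$. In both cases (14) holds. ∎

We can now determine the division of the population under strong signaling.

**Theorem 2.** *Assume $f(H)<c(H)$, $K(L)\to\infty$ and (S). Suppose that*
$$\frac{K\,h(\log(2+\Lambda))}{h(K)}\to\alpha\in[0,\infty].$$

1. *If $\alpha=0$, then $\mathbf P_K\to(1,0,0,\dots)$.*
2. *If $0<\alpha<1$, then $\mathbf P_K$ converges to $\mathrm{PD}(\alpha)$.*
3. *If $\alpha\ge1$, then $\mathbf P_K\to(0,0,\dots)$.*

*Proof.* Part 1 follows from Propositions 1, 3 and 4.

Let $\alpha>0$, so that $p=1$ and $\Lambda\to\infty$. Let $v_1,v_2,\dots$ be the early vertices in decreasing order of score. By Proposition 2, the differences $z_{v_1}-z_{v_i}$ converge jointly to $\log(\Gamma_i/\Gamma_1)$. Fix $i$ and $\eta>0$. By (7) and the slow variation of $g$, at time $\zeta$ we have
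$$\frac{\deg v_i}{\deg v_1}=e^{-(z_{v_1}-z_{v_i})/\alpha}+o_P(1) \tag{15}$$
on the event that some early vertex has degree at least $\eta K$.

**Part 2.** Let $J$ be large. By Propositions 1–4, with probability close to one the colony sizes at time $\zeta$ are $\deg v_1,\dots,\deg v_J$, up to a total error that is a small multiple of $K$. One of these degrees is then at least $K/(4J)$, so (15) applies. Normalizing and letting $J\to\infty$ gives $\mathrm{PD}(\alpha)$.

**Part 3.** Now $\sum_i(\Gamma_1/\Gamma_i)^{1/\alpha}=\infty$ almost surely, whereas the sum of all degrees is less than $2K$. By (15), the largest degree of an early vertex is $o_P(K)$. This covers the principal vertices, of which each colony has at most two. By Lemma 5 and Proposition 1, it remains to show that the non-principal hubs of a colony have total degree $o_P(K)$, uniformly over colonies.

Put $\bar g=G(K)$ and $\beta=\min(\theta,3\bar g)$, so that $\beta\ge(1-o(1))\bar g$. Take $\varepsilon$ so small that $g_-\ge\bar g/2$ and $2^{13}G(K^\varepsilon)\le\bar g/4$ for large $K$. Choose $x^\circ\le x^*$ with $\Psi'(x^\circ)=\beta$, taking $x^\circ=x^*$ if $\beta=\theta$. Put
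$$n=\Lambda\beta^{1-r}e^{-\Psi(x^\circ)}\in[1,K],\qquad \bar x=x^\circ+\beta^{-1}\log n.$$
By convexity, for all real $z$,
$$\mathbb P(X>\bar x+z)\le\Lambda^{-1}\beta^{r-1}e^{-\beta z}. \tag{16}$$

We first bound $s^\dagger$ from below. Since $G(k_*)\le G(\log^2K)=o(\beta)$, part 1 of Proposition 2 applies. If $A$ is large, then with probability close to one at least $n$ principal vertices ripen by time $A/\beta$ and have lead above $x^\circ$. One of them has degree less than $4K/\sqrt n$ at time $\zeta$. By (7),
$$s^\dagger\ge x^\circ+\frac{\log n}{2\bar g}-\frac{O_P(1)}{\bar g}\ge\bar x-\frac{O_P(1)}{\bar g}. \tag{17}$$
The last step uses that either $n=1$ or $\beta=3\bar g$.

Next let $V(t)=\sum\min(|\mathcal M|,K^\varepsilon)^{13}$, summed over the colonies with more than $r$ members. Its drift is at most $CN_r+2^{13}G(K^\varepsilon)V$, so $\mathbb EV(t)\le C\Lambda t^re^{\bar gt/4}$. Summing over the ripe non-principal vertices of rank at most $K^\varepsilon$, we get
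$$\mathbb E\sum_v\operatorname{rk}(v)^{12}e^{-\beta\sigma_v}\le\beta\int_0^\infty e^{-\beta t}\,\mathbb EV(t)\,dt\le C\Lambda\beta^{-r}.$$
By (16), for fixed $A$ the mean number of these vertices with
$$s_v>\bar x-\frac{A+4\log\operatorname{rk}(v)}{\bar g}$$
is at most $Ce^{3A}/\beta$, which tends to zero.

By Proposition 1, (9) and (17), every non-principal hub therefore has degree at most $O_P(1)Ke^{-A/2}\operatorname{rk}(v)^{-2}$. The factor $O_P(1)$ depends neither on $v$ nor on $A$. Summing over the ranks in a colony and letting $A\to\infty$ completes the proof. ∎

*Remark 2.* The parameter $\alpha$ is a ratio of two times. The best vertices are ahead of one another by times of order $1/h(\log\Lambda)$. A star of size comparable to $K$ doubles in a time of order $K/h(K)$. The winner takes everything when the first time is much longer than the second.

*Remark 3.* Theorem 2 holds for every $\delta\in(0,1)$. The utilities affect the limit only through $r$.

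## VI. Examples

**Linear signaling.** The basic simulations of [1] use $h(k)=1+k$, $\delta=0.8$, $f(L)=1$, $f(H)=2$ and $c(H)=10$. These values satisfy (W), with $r=13$. The transition therefore occurs when $K(L)$ has order $K^{12/13}$, and changing the slope of $h$ does not move this exponent. This is an asymptotic statement and not a numerical prediction for $K=100$.

**Logarithmic corrections.** Let $h(k)\sim k(\log k)^a$. If $a>1$, then $\alpha=0$ for every mixture with $K(L)\to\infty$. If $0<a\le1$ and
$$\log\Lambda\sim x\Big(\frac{\log K}{a\log\log K}\Big)^a,$$
then $\alpha=x$. All three regimes of Theorem 2 are thus reached by varying the number of low type bacteria.

**Homogeneous populations.** If all bacteria have low type, then $\Lambda=K$ and $\alpha=\chi$. Every value $\chi\in(0,1]$ occurs for some $h$ satisfying (S) with $\sum1/h(k)<\infty$, as we now show.

Take a $C^2$ function $\Phi$ on $[2,\infty)$ with $\Phi'>0$ and $\Phi(e^x)=\Phi(x)+1$. It is obtained by choosing $\Phi$ on $[2,e^2]$ with matching endpoint conditions and extending it by this equation. Then $x\Phi'(x)=\Phi'(\log x)$. The function $q(x)=-x\Phi''(x)/\Phi'(x)$ satisfies $q(e^x)=1+q(x)/x$, so $q\to1$. For large integers $k$ set
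$$h(k)=\omega(\Phi(k))/\Phi'(k),$$
where $\omega(z)=\chi^{-z}$ if $\chi<1$, and $\omega(z)=z^2$ if $\chi=1$. This function is eventually increasing and regularly varying with index $1$, and
$$\frac{xh(\log x)}{h(x)}\sim\frac{\omega(\Phi(x)-1)}{\omega(\Phi(x))}\to\chi.$$
So (S) holds with $a=1$. The series $\sum1/h(k)$ converges because $\int^\infty dz/\omega(z)<\infty$. For $\chi=1$, a vertex with an unlimited supply of singletons would gain infinitely many neighbors in finite time. Nevertheless, Theorem 2 shows that no colony holds a positive fraction of the population.

## VII. Conclusion and Future Work

For the complete information game of [1] with $f(H)<c(H)$, we determined the limiting division of the population under weak and under strong signaling. The two cases respond differently to intervention. Under weak signaling, converting a suitable vanishing fraction of the bacteria to low type at the start prevents a giant, because it creates competing nuclei. Under strong signaling with $\chi<1$, a colony of size of order $K$ forms for every mixture with $K(L)\to\infty$.

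Our theorems do not cover the case $f(H)\ge c(H)$, or the incomplete information game with minimum link length at least two. They also leave out mechanisms outside (W) and (S), such as $h(k)\sim k\log\log k$. Finally, for affine or sublinear $h$ with $f(H)<(1-\delta)c(H)$, a high type newcomer need not be attractive, and our comparison with a branching process fails. Whether the threshold is still $K^{1-1/r}$ in that case is open.
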